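# Exploration with Overlapping State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

If the optimal action-value function is constant on the blocks of one state abstraction, the cost of exploration is linear in the number of blocks. We ask what happens when it is a sum of functions of several abstractions, as in tile coding or any linear model with binary features. Such a model induces an abstraction of its own, whose $N$ cells group the inputs that it cannot tell apart, and $N$ can be exponential in the number of weights. We show that $N$ governs exploration for every such model. With $k$ abstractions and a horizon of at least $1+\log^2N$, the squared minimax regret divided by the number of episodes lies between $\sqrt N/2^k$ and $N$, up to logarithms and powers of the horizon. It is polynomially related to $N$ whenever $k=O(\log N)$, and quasi-polynomially related for all $k$. Earlier lower bounds design their own features, whereas ours apply to any prescribed binary features. We also show that the difficulty persists with few actions.

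## 1 Introduction

A reinforcement learning (RL) agent must try actions before it can rule them out. In a tabular environment the price of doing so is proportional to the number of state-action pairs (Azar et al., 2017; Jin et al., 2018). Function approximation is meant to replace this number by the number of parameters. A basic assumption under which one might hope for this is *realizability*: the approximator can represent the optimal action-value function $Q^*$.

Two extremes are understood. Realizability suffices for state aggregation (Dong et al., 2019). For certain specially designed real-valued features it does not, and exponentially many samples are needed (Weisz et al., 2021; Wang et al., 2021). This leaves open the classical approximator between them, *tile coding*, which adds up tables indexed by several overlapping abstractions (Albus, 1975; Sutton, 1996). It also leaves open the question a practitioner faces: given my features, how much exploration does realizability require?

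We answer this question for binary features, using an idea of Ali Taïga et al. (2018). They observed that a density model implicitly aggregates the states it always treats alike, and that its pseudo-counts should be judged against the counts of this *induced abstraction*. We carry the idea from density models to value functions.

We begin with the easy direction: an agent can ignore its weights and count visits in the induced abstraction. This looks very wasteful. With $k$ tilings of $M$ tiles there are $kM$ weights and up to $M^k$ induced cells. Our main result is that no agent can do much better, whatever the tilings. The proof has two parts. We first show that cells which the model can single out with a large margin have to be explored one at a time. We then show that every tile coding has many such cells.

Finally we consider the textbook setting, in which only states are tiled and actions are few. There too, the cost is a power of $M$ whose exponent grows without bound with $k$.

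## 2 Background and Notations

We consider episodic Markov decision processes (MDPs) with finite state and action spaces $\mathcal S,\mathcal A$, horizon $H$, a fixed initial state $s_1$, and random rewards in $[0,1]$ with means $r_h(s,a)$. The optimal values satisfy
$$Q^*_h(s,a)=r_h(s,a)+\mathbb E\big[V^*_{h+1}(s')\mid s,a\big],\qquad V^*_h(s)=\max_aQ^*_h(s,a),\qquad V^*_{H+1}=0 .$$
The expected regret over $K$ episodes is $KV_1^*(s_1)$ minus the expected total reward. It equals the expected sum of the *gaps* $V^*_h(s_h)-Q^*_h(s_h,a_h)$ over all steps. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.1 Overlapping abstractions

A *tiling* is an abstraction $\phi_i$ that maps an input space to a finite set of *tiles*. A *tile coding* consists of $k$ tilings and represents the functions
$$z\mapsto\sum_{i=1}^k\theta_i(\phi_i(z)),$$
with one real weight per tile. We write $D$ for the total number of tiles. A binary feature is a tiling with two tiles, so every linear model with binary features and a bias term is a tile coding.

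### 2.2 Exploration with a single abstraction

The case $k=1$ is handled by optimistic Q-learning with a count-based bonus.

**Theorem 1** (Dong et al., 2019). *Suppose that at each stage the state-action pairs are partitioned into $N$ known cells on which $Q^*_h$ is constant. With probability at least $1-\delta$, the regret of their algorithm AQ-UCB is at most*
$$24\sqrt{H^5NK\log(3HK/\delta)}+12\sqrt{2H^3K\log(3/\delta)}+3H^2N .$$

They present the result for deterministic rewards and note that it holds unchanged for bounded random rewards.

## 3 Exploration in the induced abstraction

**Definition 1.** The abstraction *induced* by a tile coding merges two inputs when every choice of weights gives them the same value. Its cells are the tuples $x=(\phi_1(z),\dots,\phi_k(z))$ that occur. We write $X$ for the set of cells, $N=|X|$, and $\mathcal F$ for the space of functions $x\mapsto\sum_i\theta_i(x_i)$ on $X$.

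**Definition 2.** An *instance over $X$* is an MDP with a known labelling $\phi:\mathcal S\times\mathcal A\to X$ such that $Q^*_h=f_h\circ\phi$ for some $f_1,\dots,f_H\in\mathcal F$. Let $\mathrm{Reg}^*(X,H,K)$ be the minimax expected regret over these instances. The *effective size* of the tile coding is
$$E(X,H,K)=\mathrm{Reg}^*(X,H,K)^2/K .$$

Thus the approximator is fixed and the environment is arbitrary. Each stage has its own weights, as in Theorem 1. For a lookup table, the effective size is the number of entries, up to logarithms and powers of $H$.

Since $Q^*_h$ is constant on induced cells, Theorem 1 applies.

**Proposition 1.** *For $K\ge2$, $\;E(X,H,K)\le CH^5N\log(HK)$.*

When $H=1$ this bound can be very loose. The problem is then a linear bandit with at most $N$ distinct arms, whose effective size is $O(D\log(NK))$ (Lattimore and Szepesvári, 2020, Chapter 22). Our main theorem shows that a short horizon already removes most of this benefit.

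**Theorem 2.** *For every tile coding with $k$ tilings and $N\ge8$ induced cells, every $H\ge1+\log^2N$ and every $K\ge N$,*
$$c\,\max\Big\{\frac{\sqrt N}{2^k\log N},\;\;N^{\,c/\log(2+k/\log N)},\;\;e^{\,c\sqrt{\log N}}\Big\}\;\le\;E(X,H,K)\;\le\;CH^5N\log(HK).$$

Ignoring the factor $H^5\log(HK)$, the three terms give three regimes.

- If $k=o(\log N)$, the effective size lies between $N^{1/2-o(1)}$ and $N$.
- If $k=O(\log N)$, it is $N^{\Theta(1)}$.
- For arbitrary binary features, it is quasi-polynomial in the number of features if and only if $N$ is.

The theorem makes no assumption on how the tilings overlap.

## 4 Isolated cells are explored separately

**Definition 3.** Let $0<\alpha<1/2$. A set $Y\subseteq X$ is *$\alpha$-isolated* if for each $y\in Y$ there is $f_y\in\mathcal F$ with
$$f_y(y)=1,\qquad 0\le f_y(z)\le\alpha\quad\text{for all }z\in Y\setminus\{y\}.$$
We write $I_\alpha$ for the largest size of such a set.

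Suppose that $Q^*$ is a rescaled copy of $f_y$ for an unknown $y$. In a bandit, the small values $f_y(z)$ reveal $y$ long before it is played. To hide them, we let the next state account for them, so that they do not appear in the reward.

Earlier constructions do this by rescaling the features from state to state, which is impossible with prescribed features. We instead randomize *which actions are available*. The next state offers a random subset of $Y$. Under hypothesis $y$ it is worth $1$ if $y$ is on offer and at most $\alpha$ otherwise. One distribution over subsets can then meet a separate target for every hypothesis.

**Lemma 1.** *Let $\{y_0,\dots,y_m\}$ be $\alpha$-isolated and write $f_i=f_{y_i}$. For $U\subseteq[m]$ let $v_i(U)=\max_{j\in U\cup\{0\}}f_i(y_j)$. For any $t\in[\alpha,1]^m$ there is a distribution over $U$ with $\mathbb E\,v_i(U)=t_i$ for all $i\in[m]$.*

The values to be hidden fill an interval of length $\alpha$, while the targets can fill one of length $1-\alpha$. The weights can therefore shrink by a factor $\alpha/(1-\alpha)$ at each stage, until the last reward carries almost no information.

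**Theorem 3.** *If $I_\alpha\ge3$, $K\ge I_\alpha$ and $H\ge1+\frac{\log I_\alpha}{4(1-2\alpha)}$, then*
$$\mathrm{Reg}^*(X,H,K)\ge\frac1{80}\sqrt{(1-2\alpha)\,I_\alpha K}.$$
*This holds with $I_\alpha$ actions, even if the agent knows the transition probabilities.*

The proof only uses that $\mathcal F$ is a vector space containing the constants, so it applies to real-valued features as well.

## 5 Every tile coding has many isolated cells

### 5.1 Few tilings

A natural choice of $f_x(y)$ is the fraction of tiles that $y$ shares with $x$. This fails when tilings are redundant. We correct it with an autoregressive density model. Let $\rho$ be uniform on $X$, and weight each tile of $x$ by how surprising it is given the previous ones:
$$f_x(y)=\frac1{\log N}\sum_{i=1}^k\mathbf 1\{y_i=x_i\}\,\log\frac1{\rho(x_i\mid x_{<i})}.\tag{1}$$

**Lemma 2.** *If $N\ge2$, then $I_\alpha\ge N^\alpha/2^{k+1}$.*

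### 5.2 Many tilings

Lemma 2 says nothing once $k$ exceeds $\log N$. In that case we choose the tilings adaptively with a decision tree, and use signed weights.

**Lemma 3.** *If $N\ge3$, then $I_\alpha\ge\dim\mathcal F\ge3$ for every $\alpha$, and*
$$\log I_{1/3}\ge c\,\max\Big\{\frac{\log N}{\log(2+k/\log N)},\;\sqrt{\log N}\Big\}.$$

Theorem 2 follows from these two lemmas, Theorem 3 and Proposition 1.

### 5.3 Examples

With $k$ independent tilings of $M$ tiles, $D=kM$ and $N=M^k$. The effective size is at least $c\,(M/4)^{k/2}/(k\log M)$.

Offset grids behave similarly. Tile $\{0,\dots,n-1\}^n$ by the $n$ shifted grids $\phi_i(z)=(\lfloor(z_j+i)/n\rfloor)_{j\le n}$, for $0\le i<n$. Then $D\le n2^n$ and $N=n^n$. The effective size is at least $c\,(n/4)^{n/2}/(n\log n)$, which is superpolynomial in $D$.

For some tile codings, counting in the induced abstraction has exactly the optimal dependence on $N$, although $N$ is much larger than $D$. Two tilings are enough for this.

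**Proposition 2.**

*(a) For infinitely many $M$ there are two tilings of $M$ tiles each with $I_{1/3}=N\ge M^{3/2}$.*

*(b) For every $k\ge2$ and prime power $M\ge k$ there are $k$ tilings of $M$ tiles each with $I_{(k-1)/(2k)}=N=M^{\lceil k/2\rceil}$.*

### 5.4 Impact on count-based bonuses

A cheap way to count with a tile coding is to keep one counter per tile and stage. Let $\hat N_{t,h}$ be the smallest counter among the $k$ tiles visited at stage $h$ of episode $t$, read just before that visit. Optimistic analyses bound the regret by the sum of the bonuses. With these counts, such a bound requires a very large bonus constant.

**Corollary 1.** *Under the conditions of Theorem 3, suppose an agent has expected regret at most $\beta\,\mathbb E\sum_{t,h}(1+\hat N_{t,h})^{-1/2}$ on every instance over $X$. Then*
$$\beta\ge\frac1{160H}\sqrt{(1-2\alpha)I_\alpha/D}.$$

Ali Taïga et al. (2018) found that a generalizing density model over-estimates counts and can under-explore. Corollary 1 is an analogue that holds however the agent uses its counts.

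## 6 Exploration with few actions

The instances of Theorem 3 have many actions. In textbook tile coding the actions are few, the tilings act on states only, and each action has its own weights:
$$Q^*_h(s,a)=\sum_{i=1}^k\theta_{h,i}(\phi_i(s),a).\tag{2}$$
For this setting we prove a worst-case bound, by adapting the round-based games of Weisz et al. (2022) and Kane et al. (2023) to a large alphabet.

**Theorem 4.** *Let $n\ge4$, $b\ge1$ and $q=2^b$. There are $k=\binom n4$ state tilings, each with at most $M=(n+1)(2q)^8$ tiles, and a horizon $H\le128n^5b^3$ with the following property. For every agent and every $K\ge q^n$, some MDP with $n$ actions satisfies (2) and gives the agent expected regret at least $\sqrt{q^nK}/(400H)$.*

For fixed $n$, the number of actions is constant and the horizon is polylogarithmic in $M$. The squared regret divided by $K$ is nevertheless $M^{n/8-o(1)}=M^{\Omega(k^{1/4})}$. This rules out every regret bound of the form $g(k)\,\mathrm{poly}(M,|\mathcal A|,H)\sqrt K$, for any function $g$.

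## 7 Related Work

Li et al. (2006) classified exact abstractions, and Abel et al. (2016) studied approximate ones. Li (2009) and Dong et al. (2019) gave exploration guarantees for one abstraction that preserves $Q^*$. Pseudo-counts are due to Bellemare et al. (2016), and Martin et al. (2017) computed them from binary features. The view of a model as inducing an abstraction is taken from Ali Taïga et al. (2018).

Linear realizability is sufficient under extra conditions, such as deterministic systems (Wen and Van Roy, 2013), linear transitions (Jin et al., 2020), or a linear $V^*$ as well (Du et al., 2021). Without them, Weisz et al. (2021) proved a lower bound exponential in the smaller of the dimension and the horizon. Wang et al. (2021) obtained one for constant gaps, and Weisz et al. (2022) for polynomially many actions. Each of these works constructs particular real-valued features, so none bounds the cost of a given tile coding. To our knowledge, the only earlier bounds of that kind came from bandits or tabular MDPs and were about linear in the number of weights.

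Theorem 3 borrows from Weisz et al. (2021) the idea of shrinking the signal geometrically across stages. Random action sets are what make it work for prescribed features. Theorem 4 takes its rounds from Weisz et al. (2022), its truncated exponentials of increasing slope from Kane et al. (2023), and its random termination from Wang et al. (2021).

Isolated sets are a variant of the star number (Hanneke and Yang, 2015; Foster et al., 2021). The tree depth in the proof of Lemma 3 is the dimension of Littlestone (1988), and the counting step there is a Sauer–Shelah argument.

### Conclusion

Under realizability alone, the cost of exploring with overlapping abstractions is governed by the abstraction they induce. This holds for every tile coding, polynomially when $k=O(\log N)$ and quasi-polynomially in general. When $N$ is large, guarantees that scale with the number of weights need further assumptions on the environment.

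Three points remain unresolved. We have not determined the exponent between $1/2$ and $1$ for independent tilings. We do not know whether the relation stays polynomial when $k\gg\log N$. For few actions our bound concerns one family of tilings, and its exponent $k^{1/4}$ may not be tight.

## Appendix A. Proofs

We start with two standard tools.

**Lemma 4.** *Let $K\ge m\ge2$, $B\ge1$ and $\varepsilon=\sqrt{m/(32BK)}$. Let $\mathcal M_1,\dots,\mathcal M_m$ be MDPs with the same states, actions, labels and transitions. Let the rewards of $\mathcal M_i$ be Bernoulli with mean $\frac12+\varepsilon u_{i,h}(s,a)$, where $u_{i,h}\in[0,1]$. Assume that:*

1. *under every policy, $\mathbb E\sum_i\sum_hu_{i,h}(s_h,a_h)^2\le B$ in one episode;*
2. *the actions of an episode determine a guess, and in $\mathcal M_i$ the gaps of the episode sum to at least $\varepsilon\Delta$ whenever the guess is not $i$.*

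*Then every agent has expected regret at least $\frac{\Delta}{23}\sqrt{mK/B}$ in some $\mathcal M_i$.*

*Proof.* Let $\mathbb P_i$ be the law of the interaction with $\mathcal M_i$, and $\mathbb P_0$ its law when all mean rewards are $\frac12$. For $0\le v\le\frac14$ we have $\mathrm{kl}(\frac12,\frac12+v)=-\frac12\log(1-4v^2)\le4v^2$. As $\varepsilon\le\frac14$, the chain rule and assumption 1 give
$$\frac1m\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{4\varepsilon^2KB}m=\frac18 .$$
Let $T_i$ count the episodes with guess $i$. By the inequalities of Pinsker and Jensen,
$$\frac1m\sum_i\mathbb E_iT_i\le\frac1m\sum_i\mathbb E_0T_i+\frac K4\le\frac{3K}4 .$$
So for some $i$ the expected regret is at least $\varepsilon\Delta K/4\ge\frac\Delta{23}\sqrt{mK/B}$. ∎

**Lemma 5.** *Let $Z\subseteq X$ be nonempty, and for each $x\in Z$ let $f_x\in\mathcal F$ satisfy $f_x(x)=1$. Suppose that for every $y\in Z$, a uniform $x\in Z$ has $\Pr(f_x(y)\notin[0,\alpha])\le\delta$. Then $I_\alpha\ge1/(2\delta)$.*

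*Proof.* Join distinct $x,y\in Z$ if $f_x(y)$ or $f_y(x)$ is outside $[0,\alpha]$. At most $\delta|Z|^2$ ordered pairs have $f_x(y)\notin[0,\alpha]$, and these include the diagonal. The graph therefore has $e\le\delta|Z|^2-|Z|$ edges. By Turán's theorem it has an independent set of size at least $|Z|^2/(2e+|Z|)\ge1/(2\delta)$. Such a set is $\alpha$-isolated. ∎

### Proof of Proposition 1

Apply Theorem 1 with $\delta=1/K$. The failure event adds at most $H$ to the expected regret. If $K\ge HN$, then $H^2N\le\sqrt{H^3NK}$ and the bound follows. Otherwise the trivial bound $HK$ is already at most $\sqrt{H^3NK}$. ∎

### Proof of Lemma 1

Given $p\in[0,1]^m$, include each $i$ in $U$ independently with probability $p_i$. Let $b_i(p)=\mathbb E\,v_i(U\setminus\{i\})$. This is continuous in $p$ and lies in $[0,\alpha]$. Since $v_i(U)=1$ when $i\in U$, independence gives
$$\mathbb E\,v_i(U)=p_i+(1-p_i)\,b_i(p).$$
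The map with coordinates $p\mapsto(t_i-b_i(p))/(1-b_i(p))$ is continuous. It sends $[0,1]^m$ to itself because $b_i(p)\le\alpha\le t_i\le1$. By Brouwer's theorem it has a fixed point, and there $\mathbb E\,v_i(U)=t_i$ for all $i$. ∎

### Proof of Theorem 3

Let $\{y_0,\dots,y_m\}$ be $\alpha$-isolated with $m=I_\alpha-1$. Put $\lambda=\alpha/(1-\alpha)$ and $B=2/(1-2\alpha)$, and let $\varepsilon$ be as in Lemma 4.

*Construction.* The states are the subsets $U\subseteq[m]$, and the initial state is $[m]$. The actions are $0,\dots,m$. In state $U$, action $a$ *selects* $j=a$ if $a\in U$, and selects $j=0$ otherwise. The pair is labelled $y_j$.

After $j$ is selected, the next state is drawn from the distribution that Lemma 1 gives for the targets
$$t_{ij}=\alpha+f_i(y_j)/\lambda\quad(i\ne j),\qquad t_{jj}=1 .$$
These lie in $[\alpha,1]$ because $\alpha/\lambda=1-\alpha$. Nothing so far depends on which MDP is the true one.

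In $\mathcal M_i$, selecting $j$ at stage $h$ gives a Bernoulli reward with mean $\frac12+\varepsilon u_{i,h}(j)$, where
$$u_{i,h}(j)=(1-\alpha)\lambda^{h-1}\mathbf 1\{j=i\}\quad(h<H),\qquad u_{i,H}(j)=\lambda^{H-1}f_i(y_j).$$

*Realizability.* Let $c_H=\frac12$ and $c_h=c_{h+1}+\frac12+\varepsilon\alpha\lambda^h$. We claim that in $\mathcal M_i$ a pair that selects $j$ has
$$Q^*_h=c_h+\varepsilon\lambda^{h-1}f_i(y_j).\tag{3}$$
This is clear for $h=H$. If it holds at stage $h+1$, then $V^*_{h+1}(U)=c_{h+1}+\varepsilon\lambda^hv_i(U)$, and so
$$Q^*_h=c_h+\varepsilon\big[u_{i,h}(j)+\lambda^h(t_{ij}-\alpha)\big].$$
For $j\ne i$ the bracket equals $\lambda^{h-1}f_i(y_j)$. For $j=i$ it equals $\lambda^{h-1}(1-\alpha)(1+\lambda)=\lambda^{h-1}$. This proves (3). As $\mathcal F$ contains the constants, $\mathcal M_i$ is an instance over $X$.

*Information.* From $\log\frac{1+v}{1-v}\ge2v$ we get $\log(1/\lambda)\ge2(1-2\alpha)$. The condition on $H$ then gives $m\lambda^{2(H-1)}\le1$. At each stage $h<H$, at most one $i$ has $u_{i,h}\neq0$. Hence on every trajectory
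$$\sum_{i,h}u_{i,h}^2\le\frac{(1-\alpha)^2}{1-\lambda^2}+1=\frac{(1-\alpha)^4}{1-2\alpha}+1\le B .$$

*Regret.* Take the first action as the guess. By (3), if it differs from $i$ its gap is at least $\varepsilon(1-\alpha)\ge\varepsilon/2$. Lemma 4 with $\Delta=\frac12$ and $m\ge2I_\alpha/3$ gives regret at least
$$\frac1{46}\sqrt{(1-2\alpha)I_\alpha K/3}\ge\frac1{80}\sqrt{(1-2\alpha)I_\alpha K}.\qquad∎$$

### Proof of Lemma 2

The function $f_x$ in (1) is nonnegative and belongs to $\mathcal F$. The chain rule for $\rho$ gives $f_x(x)=1$.

Fix $y$ and draw $x\sim\rho$. Then $N^{f_x(y)}=\prod_iW_i$, where $W_i=1/\rho(x_i\mid x_{<i})$ if $x_i=y_i$, and $W_i=1$ otherwise. The factor $W_i$ depends only on $x_1,\dots,x_i$. Given $x_{<i}$, the events $x_i=y_i$ and $x_i\ne y_i$ each contribute at most $1$ to its mean. Hence $\mathbb E\,N^{f_x(y)}\le2^k$.

Markov's inequality gives $\Pr(f_x(y)>\alpha)\le2^kN^{-\alpha}$. We conclude by Lemma 5 with $Z=X$. ∎

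### Proof of Lemma 3

*Step 1: dimension.* Let $d=\dim\mathcal F$. There are $d$ cells on which $\mathcal F$ takes arbitrary values, so $I_\alpha\ge d$ for every $\alpha$.

Choose $d-1$ tile indicators that form a basis of $\mathcal F$ together with the constant function. They determine the cell, so $N\le2^{d-1}$ and $d\ge3$. Viewed as $d-1$ tilings with two tiles each, they induce the same cells and the same space $\mathcal F$.

*Step 2: a deep tree exists.* A *query* is a $\pm1$-valued function of one coordinate $x_i$. Queries belong to $\mathcal F$. The *depth* of a nonempty $Z\subseteq X$ is the largest depth of a complete binary tree of queries in which every leaf is reached by a cell of $Z$. If $Z$ has depth at most $L$ and a query splits it into two nonempty parts, one part has depth at most $L-1$.

We claim that if $Z$ has depth at most $L$ and at most $j$ coordinates vary on $Z$, then
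$$|Z|\le F(j,L):=3^L\binom{j+L}L .$$
We use induction on $j+L$. If $j=0$ or $L=0$, then $|Z|=1$. Otherwise we may assume $|Z|\ge2$ and pick a varying coordinate. There are two cases.

- No tile of this coordinate holds more than $2/3$ of $Z$. Then some union of its tiles holds between $1/3$ and $2/3$ of $Z$. Splitting there gives $|Z|\le3F(j,L-1)\le F(j,L)$.
- One tile holds a part $Z_1$ with more than $2/3$ of $Z$. If $Z_1$ has depth at most $L-1$, the same bound applies. If not, $Z\setminus Z_1$ has depth at most $L-1$. At most $j-1$ coordinates vary on $Z_1$, so $|Z|\le F(j-1,L)+F(j,L-1)\le F(j,L)$ by Pascal's rule.

Now let $L\ge1$ be the depth of $X$. The claim gives $N\le(3e(1+k/L))^L$. With $u=(\log N)/L$ and $t=k/\log N$, this reads
$$u\le\log(3e)+\log(1+tu)\le\log(3e)+\log(1+t)+\log(1+u).$$
Since $\log(1+u)\le u/2+1/5$, we get $u\le9\log(2+t)$. That is,
$$L\ge\frac{\log N}{9\log(2+k/\log N)} .\tag{4}$$

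*Step 3: a deep tree gives isolated cells.* Take a tree of depth $L$ and let $Z$ contain one cell per leaf. For $x\in Z$, let $g^x_1,\dots,g^x_L$ be the queries on its path, and set
$$s_x(y)=\frac1L\sum_{j=1}^Lg^x_j(x)\,g^x_j(y),\qquad f_x=\frac{5s_x+1}6\in\mathcal F .$$
Then $f_x(x)=1$, and $f_x(y)\in[0,\frac13]$ whenever $|s_x(y)|\le\frac15$.

Fix $y$ and draw $x$ uniformly from $Z$. The query $g_j^x$ is determined by the first $j-1$ answers, and the answer $g^x_j(x)$ is a fresh uniform sign. The terms of $s_x(y)$ are therefore independent uniform signs. Hoeffding's inequality gives $\Pr(|s_x(y)|>\frac15)\le2e^{-L/50}$, so $I_{1/3}\ge e^{L/50}/4$ by Lemma 5. Together with $I_{1/3}\ge3$, this gives $L\le114\log I_{1/3}$. The first bound now follows from (4).

*Step 4: removing $k$.* By Step 1, the first bound also holds with $d-1\le I_{1/3}$ in place of $k$. Therefore
$$\log N\le C\log I_{1/3}\cdot\log(2+I_{1/3})\le2C\log^2I_{1/3},$$
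which is the second bound. ∎

### Proof of Theorem 2

The upper bound is Proposition 1. For the lower bounds, note that $3\le I_\alpha\le N\le K$ by Lemma 3.

First take $\alpha=\frac12-\frac1{\log N}$, which is positive since $N\ge8$. The horizon condition of Theorem 3 holds because $H\ge1+\frac18\log^2N$. By Lemma 2,
$$(1-2\alpha)I_\alpha\ge\frac{\sqrt N}{e\,2^k\log N},$$
and Theorem 3 gives the first term.

Next take $\alpha=\frac13$. The horizon condition holds because $H\ge1+\frac34\log N$. Theorem 3 and Lemma 3 give the other two terms. ∎

### Proof of Proposition 2

(a) Take a projective plane of order $q$, with $M=q^2+q+1$ points and as many lines. Let the cells be the incident pairs (point, line), so that $N=(q+1)M\ge M^{3/2}$. The cells are the edges of a bipartite graph of girth $6$.

Fix an edge $(p,\ell)$. In the graph without this edge, let $\psi(w)=\min\{\mathrm{dist}(p,w),5\}/5$. Then $\psi(p)=0$ and $\psi(\ell)=1$. The function $s(p',\ell')=\psi(\ell')-\psi(p')$ is in $\mathcal F$, equals $1$ at $(p,\ell)$, and lies in $[-\frac15,\frac15]$ on every other edge. So $(5s+1)/6$ meets Definition 3 with $\alpha=\frac13$.

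(b) Let the cells be the evaluations, at $k$ fixed points of $\mathbb F_M$, of the polynomials of degree less than $\lceil k/2\rceil$. Two distinct cells agree in at most $(k-1)/2$ coordinates. Take $f_x(y)=\frac1k\sum_i\mathbf 1\{y_i=x_i\}$. ∎

### Proof of Corollary 1

Fix a stage, and charge each episode to a tile that attains the minimum in $\hat N_{t,h}$. When a tile is charged for the $j$th time, its counter is at least $j-1$. A tile charged $n$ times thus contributes at most $2\sqrt n$ to the sum. By Cauchy–Schwarz,
$$\sum_{t,h}(1+\hat N_{t,h})^{-1/2}\le2H\sqrt{DK}.$$
Comparing with Theorem 3 gives the claim. ∎

### Proof of Theorem 4

*Discount functions.* Let $R=64n^4b^2$ and $\kappa=1/(4n\sqrt R)$. For $1\le r\le R$ and $0\le x\le n$, define
$$\kappa_r=\kappa(1+r/R),\qquad g_r(x)=1-\kappa_rx+\tfrac12\kappa_r^2x^2 .$$
With $z=\kappa_rx\le1/(2\sqrt R)$, we have $g_r(x)\in[\frac12,1]$ and
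$$-(\log g_r)'(x)=\kappa_r\Big(1-\frac{z^2}{2g_r(x)}\Big)\in\Big[\kappa_r\big(1-\tfrac1{4R}\big),\;\kappa_r\Big].$$
In particular $g_r$ is decreasing and $g_r(1)\le e^{-3\kappa/4}$. Since $\kappa_{r+1}(1-\frac1{4R})\ge\kappa_r$, we also have
$$g_r(x+1)\,g_{r+1}(y)\ge g_r(x)\,g_{r+1}(y+1)\qquad(0\le x,y\le n-1).\tag{5}$$

*Construction.* A *word* has $n$ symbols of $b$ bits each, and $d_H$ counts the symbols in which two words differ. There is one MDP $\mathcal M_\omega$ per word $\omega$, so $m=q^n$. Let $\varepsilon$ be as in Lemma 4 with $B=R$.

An episode has rounds $r=1,\dots,R-1$ of $1+nb$ steps each. Thus $H=(R-1)(1+nb)$, and $nR\le H\le128n^5b^3$. A round starts from a reference word $w$. In the first round, $w$ consists of a blank symbol that matches nothing.

The agent first picks an index $i\in[n]$. It then writes a word $w'$ bit by bit, using the parity of its action. The state records $w$, $i$ and the bits written so far. Let
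$$x(w')=\big|\{j:w'_j\ne w_j\}\cup\{i\}\big|\ge1,\qquad p=g_r(x(w')).$$
With probability $p$ the next round starts from $w'$. Otherwise the agent enters an absorbing state.

In the notation of Lemma 4, $u_\omega$ is zero except at the last step of a round, where
$$u_\omega=p\,\big(1-g_{r+1}(1)\big)\mathbf 1\{w'=\omega\}\quad(r<R-1),\qquad u_\omega=p\,g_R\big(d_H(w',\omega)\big)\quad(r=R-1).$$

*Best completions.* In round $r$, let
$$G(w')=g_r\big(x(w')\big)\,g_{r+1}\big(d_H(w',\omega)\big).$$
Given the bits written so far, define a completion $w^*$ symbol by symbol. Take $w_j^*=\omega_j$ if this is still possible. Otherwise take $w^*_j=w_j$ if this is possible, and otherwise pad with zeros.

We check that $w^*$ maximizes $G$ among completions. Take any completion $w'$ with $w'_j\ne w^*_j$, and replace $w'_j$ by $w^*_j$.

- If $w_j^*=\omega_j$, then $d_H$ falls by one and $x$ rises by at most one. By (5) and monotonicity, $G$ does not decrease.
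- Otherwise $d_H$ is unchanged and $x$ does not rise, so again $G$ does not decrease.

*Optimal values.* Write $Q^*_h=(H-h+1)/2+\varepsilon\tilde Q_h$, and define $\tilde V_h$ likewise. Both vanish in the absorbing state. We claim that elsewhere $\tilde Q_h(s,a)=G(w^*)$, where $i$ and $w^*$ take the action $a$ into account.

Transitions within a round are deterministic. It therefore suffices to show that $\tilde Q=G(w')$ at the last step of each round. In the final round this is the definition of $u_\omega$.

Suppose the claim holds in round $r+1$. At the start of that round, from reference word $w'$, the best completion is $\omega$. The best index is one where $w'$ and $\omega$ differ, if there is one. Hence $\tilde V=g_{r+1}(\max\{d_H(w',\omega),1\})$ there. At the last step of round $r$ we obtain
$$\tilde Q=u_\omega+p\,\tilde V=p\,g_{r+1}\big(d_H(w',\omega)\big)=G(w').$$

*Realizability.* For each $J\subseteq[n]$ of size four, let $\phi_J(s)$ record the index $i$ (or that none has been picked) and, for each $j\in J$, the symbol $w_j$ and the written bits of $w'_j$. The absorbing state gets its own tile. The number of tiles is at most
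$$(n+1)\big((q+1)(2q-1)\big)^4+1\le M .$$

Fix $\omega$, the stage and the action. Both $x(w^*)$ and $d_H(w^*,\omega)$ are sums over $j$ of terms determined by $i$, $w_j$ and the written bits of $w'_j$. The function $G(w^*)$ has degree four in these terms, so each of its monomials is determined by some $\phi_J(s)$. Grouping the monomials by $J$, and adding the constant $(H-h+1)/2$ to every weight of one tiling, gives (2).

*Information.* Each round before the last contributes at most $1$ to $\sum_\omega u_\omega^2$, and the last contributes at most $m$. Under any policy, the last round is reached with probability at most
$$e^{-3\kappa(R-2)/4}\le e^{-\kappa R/2}=e^{-nb}\le1/m .$$
So assumption 1 of Lemma 4 holds with $B=R$.

*Regret.* Take the word $w'$ written in the first round as the guess. In that round $x=n$, and the gaps sum to $\varepsilon(G(\omega)-G(w'))$. If $w'\ne\omega$, this is at least
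$$\varepsilon\,g_1(n)\big(1-g_2(1)\big)\ge\varepsilon\kappa/4 .$$
Lemma 4 with $\Delta=\kappa/4$ gives expected regret at least
$$\frac{\sqrt{mK}}{368\,nR}\ge\frac{\sqrt{q^nK}}{400H}.\qquad∎$$
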